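# Cache-Aided Retrieval of Tall Matrix Products under Uncoded Placement: Logarithmic Upper and Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** In cache-aided matrix multiplication retrieval, introduced by Wan, Sun, Ji, Tuninetti and Caire, each of $K$ users stores a fraction $\mu$ of a library of $N$ matrices of size $s\times r$ and asks for the product of two of them. For tall matrices, $a=r/s<1$, the order of the optimal load under uncoded placement was left open. The known schemes guarantee a load of $O(\min\{K,\mu^{-2},(a\mu)^{-1}\})$. This paper gives a new delivery scheme, over large extension fields, with load $O(\mu^{-1}\log(2+K\mu/a+1/a))$. It first turns the uncoded caches into multiplicative secret shares by a short broadcast. For $N\ge 2K$, the paper also proves the converse bound $\Omega((1-\mu)\min\{K,\mu^{-2},\mu^{-1}\log(2/a)\})$ for every uncoded placement and every delivery, linear or not. This is the order of the optimal load under uncoded placement whenever $K\mu$ is at most a fixed power of $1/a$. Otherwise a factor $O(\log(2+K\mu))$ remains. For the column-partition placement with integer $K\mu$ and algebraic delivery, the best of the new and known schemes is shown to be order optimal without the restriction on the size of $K\mu$.

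## I. Introduction

Coded caching uses the memories of many users to reduce the traffic on a link that they share. Maddah-Ali and Niesen (MAN) [2] showed that if every user stores a fraction $\mu$ of a library and requests one file, then at most $(1-\mu)/\mu$ files need to be broadcast, however many users there are. Their placement is *uncoded*, meaning that the users store plain copies of library symbols. With at least as many files as users, their scheme is optimal among those with uncoded placement [3], [4]. The gain extends to scalar linear functions of the files [5]. More general linear demands are studied in [6], [7].

Wan, Sun, Ji, Tuninetti and Caire [1] posed the question for a basic non-linear demand. The files are $s\times r$ matrices, and each user requests a product $\mathbf W_i^{\rm T}\mathbf W_j$. For $a=r/s\ge1$ and $N\ge2K$, they determined the optimal load under uncoded placement within a factor of 2. In that range a product is about as large as its factors, so little is lost by delivering the factors.

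For tall matrices the product is smaller than its factors, and delivering the factors costs about $2/(a\mu)$ products. The two main schemes of [1] avoid this cost in different ways. With a partition by columns, a user can compute an entry of a product only if it holds two particular columns, so $\mu$ is in effect replaced by $\mu^2$. With a partition by rows, a user can compute a fraction $\mu$ of the partial products, but these are delivered one by one. Two problems are left open in [1] for $a<1$: to find a scheme with the advantages of both partitions, and to find a non-trivial converse bound. This paper addresses both under uncoded placement.

### A. Main Contributions

Let $t=K\mu$ and $a\le1$.

- We propose a *share-conversion scheme*. It keeps the uncoded column-partition placement and changes only the delivery. Over suitable large extension fields, its load is $O(\mu^{-1}\ln(e\max\{1,t\}/a))$.
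- For $N\ge 2K$, we prove that every scheme with uncoded placement has load $\Omega\big(\frac{1-\mu}{\mu}\min\{t,1/\mu,\ln(e/a)\}\big)$. The placement need not be symmetric or follow rows or columns, and the delivery is arbitrary.
- For $N\ge2K$, these results determine the order of the optimal load under uncoded placement when $t\le a^{-O(1)}$. For example, at $\mu=a=K^{-1/2}$ it is $\Theta(\sqrt K\log K)$, while every scheme in [1] has load $\Omega(K)$.
- For $N\ge2K$, integer $t$, the column-partition placement and algebraic delivery, we prove that the term $\log t$ is also necessary. In this class the load can keep growing with the number of users long after the MAN load has saturated.

### B. Paper Organization

Section II collects some standard tools, and Section III recalls the model. Section IV states and discusses the results. Section V describes the new scheme, and Section VI concludes the paper. The remaining proofs, including the converse bounds, are in the Appendices.

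### C. Notation Convention

We write $[n]=\{1,\dots,n\}$. Entropies are in base $q$. For a matrix $\Lambda$, the sub-matrix with rows $I$ and columns $J$ is $\Lambda[I,J]$, and $\langle\Lambda,Y\rangle=\sum_{i,j}\Lambda[i,j]Y[i,j]$. A *$\pi$-random* set contains each user independently with probability $\pi$.

## II. Preliminary Results

**Lemma 1 (MAN delivery [2]).** Suppose that each user $k$ wants a message of $B$ symbols, split into equal parts $F_{k,G}$ indexed by the $g$-subsets $G\subseteq[K]$. Suppose that every user in $G$ can compute $F_{k,G}$. Then a broadcast of $B(K-g)/(g+1)$ symbols serves all users.

*Proof.* Send $\sum_{k\in S}F_{k,S\setminus\{k\}}$ for every $(g+1)$-subset $S$. ∎

**Lemma 2 (Gilbert–Varshamov bound).** For every integer $h\ge1$ there is a code $\mathcal C\subseteq[30]^{4h}$ with $|\mathcal C|\ge e^h$ in which distinct words agree in fewer than $h$ positions.

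*Proof.* The fraction of words that agree with a given word in at least $h$ positions is at most $\binom{4h}{h}30^{-h}\le(4e/30)^h\le e^{-h}$. Choose the codewords greedily. ∎

**Lemma 3 (Lindsey's lemma, see [8]).** Let $\chi$ be a non-trivial additive character of $\mathbb F_q$, and let $\alpha,\beta$ be independent uniform vectors over $\mathbb F_q$. If $|f|,|f'|\le1$, then
$$\big|\mathbb E\,\chi(\alpha^{\rm T}Q\beta)f(\alpha)f'(\beta)\big|\le q^{-{\rm rank}(Q)/2}.$$

*Proof.* By Cauchy–Schwarz, the square of the left side is at most $\mathbb E_\alpha|\mathbb E_\beta\chi(\alpha^{\rm T}Q\beta)f'(\beta)|^2$. This is at most $\Pr[Q(\beta-\beta')=0]$, where $\beta'$ is an independent copy of $\beta$. ∎

Finally, let $S$ be $\pi$-random with $\pi\le1/2$. Since $(1-\pi)^{-1}\le4^\pi$, for any fixed sets $U,V$ we have
$$\Pr[S\setminus V=U]\le 4^{\pi|V|}\Pr[S=U].\tag{1}$$

## III. System Model

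We use the $(K,N,a)$ problem of [1] with rational $a=r/s\le1$. The library consists of $N$ independent uniform matrices $\mathbf W_1,\dots,\mathbf W_N\in\mathbb F_q^{s\times r}$.

*Placement phase.* The cache $Z_k$ of user $k$ consists of at most $Msr$ library entries, whose positions are fixed in advance. We put
$$\mu=M/N\in(0,1],\qquad t=K\mu .$$
The *type* of an entry is the set of users that cache it. The *column-partition placement* with integer parameter $t_0$ splits the columns of every matrix equally among the types of size $t_0$.

*Delivery phase.* User $k$ demands $Y_k=A_k^{\rm T}B_k$, where $A_k,B_k$ are library matrices. The demands are known to everyone. The server broadcasts a message $X$ of at most $Rr^2$ symbols, and $R$ is called the load. Each user $k$ must recover $Y_k$ from $(X,Z_k)$ without error.

*Objective.* As in [1], $R_{\rm u}^\star$ is the limit inferior, as $\min(q,s)\to\infty$, of the minimum worst-case load under uncoded placement. An achievable scheme may therefore choose its sequence of fields. Our converse bounds hold as $s\to\infty$ uniformly in $q$.

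*Algebraic delivery.* Let $q=p^\nu$ with $p$ prime, and identify $\mathbb F_q$ with $\mathbb F_p^\nu$ through a basis. A delivery is *algebraic* if, for each demand, the encoder $X$ and the decoders $\xi_k$ are polynomial maps over $\mathbb F_p$, of any degree, and $Y_k=\xi_k(X,Z_k)$ is a formal polynomial identity. This restriction is used only in Theorem 3.

## IV. Main Results and Discussions

### A. Main Results

Define $L=\ln(e\max\{1,t\}/a)$ and
$$\Psi^+=\min\Big\{t,\frac1\mu,\frac1a,L\Big\},\qquad \Psi^-=\min\Big\{t,\frac1\mu,\ln\frac ea\Big\}.$$
We have not optimized the constants below.

**Theorem 1 (Share-conversion scheme).** For the $(K,N,a)$ problem with $a\le1$,
$$R^\star_{\rm u}\le 484\,\frac{L}{\mu}.\tag{2}$$
This load is achieved over infinitely many extension fields of any given characteristic. Together with the column-partition and multi-request schemes of [1], it gives
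$$R^\star_{\rm u}\le 968\,\frac{1-\mu}{\mu}\,\Psi^+.\tag{3}$$

We prove (2) in Section V and (3) in Appendix A. The next theorem is proved in Appendix B.

**Theorem 2 (Converse bound under uncoded placement).** For the $(K,N,a)$ problem with $a\le1$ and $N\ge2K$,
$$R^\star_{\rm u}\ge\frac1{2560}\,\frac{1-\mu}{\mu}\,\Psi^-.$$

Since $\Psi^+/\Psi^-\le 1+\ln(\max\{1,t\})/\ln(e/a)$, we obtain the following.

**Corollary 1 (Order optimality).** Let $a\le1$ and $N\ge2K$. If $t\le a^{-\kappa}$ for some $\kappa\ge0$, then
$$R^\star_{\rm u}=\Theta\Big((1-\mu)\min\Big\{K,\ \frac1{\mu^2},\ \frac{\ln(e/a)}{\mu}\Big\}\Big),$$
with constants that depend only on $\kappa$. For arbitrary $t$, this expression gives $R^\star_{\rm u}$ within a factor $O(\log(2+t))$.

The next theorem, proved in Appendix C, shows that no other algebraic delivery for the same placement removes the term $\log t$.

**Theorem 3 (Algebraic delivery).** Let $a\le1$ and $N\ge2K$, and let $t$ be an integer. Under the column-partition placement with parameter $t$, the optimal asymptotic worst-case load of algebraic delivery is $\Theta\big(\frac{1-\mu}{\mu}\Psi^+\big)$, with absolute constants.

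**Remark 1 (Size of the improvement).** Take $K=n^2$, $N\ge2K$ and $\mu=a=1/n$. Substituting these values in [1, Theorems 1–4] gives load $\Omega(K)$ for every scheme there, which is the order of serving the users separately. The cut-set bound [1, Theorem 5] is not positive. Corollary 1 gives $R^\star_{\rm u}=\Theta(\sqrt K\log K)$. □

**Remark 2 (Limitations).** The gain is asymptotic. The new delivery is used only when $t\ge120\lfloor L\rfloor$, and it needs a very large extension degree. We do not claim (2) for a fixed field or for prime fields. Coded placement is not treated. □

### B. High-level Strategy for Theorem 1

Multicasting requires users to compute parts of each other's demands. Under the column-partition placement, two given columns are held together by only $K\mu^2$ users on average. The following example shows how users who hold neither factor can still compute additive parts of a product.

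**Example 1.** Take six groups of users $\Phi_{v,b}$, with $v\in[3]$ and $b\in\{0,1\}$. Take four symbols $x_c$, with $c\in\{000,011,101,110\}$, where $x_c$ is cached by the three groups $\Phi_{v,1-c_v}$. Call the other three groups the *committee* of $x_c$.

The server broadcasts the sum $\Sigma$ of the four symbols. Then
$$x_{000}=\Sigma-x_{011}-x_{101}-x_{110},$$
and every term on the right is known to at least two of the three groups in the committee of $x_{000}$. The same transmission does this for all four symbols.

Suppose that another symbol $x'$ has been expanded in this way for the same committee. Any term of $x_{000}$ and any term of $x'$ are known to a common group. Hence $x_{000}x'$ is a sum of three values, one known to each group. The same holds for a sum of arbitrarily many such products, and in particular for an entry of a matrix product. □

With a code of length $4h$, one transmission treats $e^h$ symbols, while the groups can still have size $\Theta(t/h)$. Taking $h\approx L$ makes the first broadcast short and leaves a multicasting gain of order $t/L$. Theorem 2 reflects the same tradeoff. Among $w/\mu$ users an entry is typically held by about $w$, so a random split of these users separates the holders of two entries with probability about $2^{-2w}$, provided that the holders are disjoint. The converse applies as long as this probability is large compared with $a$.

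### C. Comparison to Existing Techniques

The scheme uses three known ingredients besides MAN delivery.

- Multiplication in an extension field by evaluation and interpolation is classical [9]. Yao and Jafar [7] use a subfield of a large extension field in a different way for linear computation broadcast.
- Replicated secret sharing [10] and its multiplication rule [11] are standard. The term "share conversion" comes from [12].
- Packing several outputs into one vector of shares follows Fosli, Ishai, Kolobov and Wootters [13]. A similar step appears in gradient coding [14].

The new step creates the replicated shares from plain caches by one short broadcast. Its use of a code is similar in spirit to the induced-matching constructions of [15].

The proof of Theorem 2 treats the broadcast as a help message and applies Fourier analysis, as Babai, Hayes and Kimmel [16] do in multiparty communication complexity. The rank counting and the selection of users in Lemmas 6 and 7 adapt that method to arbitrary uncoded placements and give the order $\log(1/a)$.

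## V. Share-Conversion Scheme: Proof of (2)

Let $h=\lfloor L\rfloor\ge1$ and $g=\lfloor t/(120h)\rfloor$. If $g=0$, then $K<120h/\mu$, and the server simply sends all demanded products. Assume from now on that $g\ge1$, and fix a code $\mathcal C$ as in Lemma 2.

A *group* is a set of $g$ users. A *committee* is a sequence $z=(G_1,\dots,G_{4h})$ of disjoint groups. Let $\mathcal Z$ be the set of all committees.

Let $m$ be a multiple of $h|\mathcal Z|$; a further divisibility condition is imposed below. Let $\mathbb F$ be any finite field with $|\mathbb F|\ge\max\{2m,4h\}$. Let $\mathbb F_q=\mathbb F(\theta)$ be its extension of degree $m$.

*Placement phase.* Use the column-partition placement with parameter $\lfloor t\rfloor\ge120hg$. Each user stores a fraction $\lfloor t\rfloor/K\le\mu$ of the library.

*Delivery phase.* There are four steps.

**First step: lifting.** Write each entry $w$ of a demanded matrix as $\hat w(\theta)$, where $\hat w$ is a polynomial over $\mathbb F$ of degree less than $m$. Fix $2m$ distinct points of $\mathbb F$. The values $\hat w(\sigma)$ at these points are the *lifted symbols* of $w$. Every user that caches $w$ knows them.

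An entry $y=\sum_\ell A_k[\ell,i]B_k[\ell,j]$ of a demanded product equals $\hat y(\theta)$, where
$$\hat y=\sum_\ell\hat A_k[\ell,i]\,\hat B_k[\ell,j].\tag{4}$$
Since $\deg\hat y<2m$, the $2m$ values $\hat y(\sigma)$ determine $y$.

Split the points into $m/h$ *packs* of $2h$ points. Assign a committee to every pack, using each committee equally often. A lifted symbol now has a *profile* $(\tau,z)$, consisting of the type of its entry and the committee of its point. All profiles with $|\tau|=\lfloor t\rfloor$ occur equally often, and their common multiplicity is a multiple of $2m/|\mathcal Z|$.

**Second step: conversion.** A value is *known to a group* if every user in the group can compute it.

**Lemma 4.** There is a broadcast of load at most $4Ke^{-h}/a$ after which every lifted symbol is a sum of terms, each known to all but at most $h$ groups of that symbol's committee.

*Proof.* A *frame* $\Phi$ is a $4h\times30$ array of disjoint groups. A *label* is a pair $(\Phi,c)$ with $c\in\mathcal C$. The label *fits* the profile $(\tau,(G_1,\dots,G_{4h}))$ if, for all $v\in[4h]$,
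$$\Phi_{v,c_v}=G_v\quad\text{and}\quad\Phi_{v,b}\subseteq\tau\ \text{ for all }b\ne c_v .$$

The set $\tau\setminus\bigcup_vG_v$ has at least $116hg$ users, which suffices to fill the other $116h$ cells. So every profile has fitting labels, and it has equally many for each $c$. Distribute the lifted symbols of each profile equally among its fitting labels. This is possible if $m$ is a multiple of a constant that depends only on $K$, $t$ and $h$.

We claim that all labels receive the same number of symbols. The number received by $(\Phi,c)$ is invariant under permutations of the users, and these act transitively on frames. So it does not depend on $\Phi$. Its sum over $\Phi$ does not depend on $c$, which proves the claim.

The lifted symbols can therefore be partitioned into *batches* $(x_c)_{c\in\mathcal C}$, where $x_c$ has label $(\Phi,c)$ for a common frame $\Phi$. The server broadcasts the sum $\Sigma$ of each batch. There are at most $2K\cdot sr\cdot2m$ lifted symbols. The broadcast thus has at most $4Ksr/|\mathcal C|$ symbols of $\mathbb F_q$, which gives the stated load.

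Finally, write $x_c=\Sigma-\sum_{c'\ne c}x_{c'}$. Everyone knows $\Sigma$. The $v$-th group in the committee of $x_c$ is $\Phi_{v,c_v}$. It is contained in the type of $x_{c'}$ whenever $c_v\ne c'_v$, and this fails for fewer than $h$ values of $v$. ∎

Since $e^{-h}\le e^{1-L}\le a/t$, the load of this step is at most $4/\mu$.

**Third step: multiplication and packing.** Fix an entry $y$ of a demanded product, and a pack $\sigma_1,\dots,\sigma_{2h}$ with committee $(G_1,\dots,G_{4h})$. All the lifted symbols in (4) at the point $\sigma_b$ have this committee. Expand both factors of each summand by Lemma 4. This writes $\hat y(\sigma_b)$ as a sum of terms $P$, each known to the groups indexed by some set $J_P\subseteq[4h]$ with $|J_P|\ge2h$.

Let $V$ be a $2h\times4h$ Vandermonde matrix over $\mathbb F$ with distinct nodes. Any $2h$ of its columns are independent. For each term $P$ of $\hat y(\sigma_b)$, we can thus choose $\lambda_P\in\mathbb F^{4h}$, supported on $J_P$, such that $V\lambda_P$ is the $b$-th unit vector. Put
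$$\gamma=\sum_{b=1}^{2h}\ \sum_{P\text{ a term of }\hat y(\sigma_b)}P\,\lambda_P\in\mathbb F^{4h}.$$
Then $V\gamma=(\hat y(\sigma_b))_{b\in[2h]}$, and the *share* $\gamma_v$ is known to $G_v$. Nothing is transmitted in this step.

**Fourth step: multicasting.** User $k$ can recover $Y_k$ from the shares of all its entries and all packs. There are $r^2\cdot(m/h)\cdot4h$ such shares, which amounts to $4r^2$ symbols of $\mathbb F_q$. Every group occurs equally often in the committees, so these shares are divided equally among all $g$-subsets of users. By Lemma 1, they are delivered with load
$$4\,\frac{K-g}{g+1}\le\frac{480h}{\mu}.$$

The total load is at most $(480h+4)/\mu\le484L/\mu$, which proves (2). ∎

**Remark 3 (Polynomial demands).** The scheme uses only the degree of the demands. Suppose that a library of $F$ symbols is split equally among the types of size $\lfloor t\rfloor$. Suppose that each user demands $B$ publicly known polynomials of degree at most $d$ in these symbols. Make the following changes: lift the coefficients as well, use $(d+1)m$ points in packs of $dh$, use committees of $2dh$ groups and a code in $[15d]^{2dh}$, and take $g=\lfloor t/(30d^2h)\rfloor$. Lemma 2 still holds because $2e/15\le1/e$. A product of at most $d$ terms is known to at least $dh$ groups. Hence, for every integer $h\ge1$ and over suitable extension fields, $(d+1)(Fe^{-h}+60d^2hB/\mu)$ symbols suffice. □

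## VI. Conclusions

For tall matrices and $N\ge2K$, we determined the order of the optimal load under uncoded placement when $K\mu$ is polynomially bounded in $1/a$. For all other $K$, we determined it within a logarithmic factor. The scheme shows that, over large extension fields, a short broadcast lets users multicast products of data that they do not store. The converse shows that the resulting logarithmic dependence on the aspect ratio is unavoidable. It remains open whether the term $\log(K\mu)$ is necessary without the restrictions of Theorem 3, and whether Theorem 1 holds over a fixed field.

## Appendix A. Proof of (3)

Consider the column-partition scheme [1, Theorem 4]. The type $\tau$ of a uniform column has a permutation-invariant law, with $|\tau|\in\{\lfloor t\rfloor,\lfloor t\rfloor+1\}$ and $\mathbb E|\tau|=t$. An entry of a product is known to $I=|\tau\cap\tau'|$ users, where $\tau'$ is an independent copy of $\tau$. Applying Lemma 1 for each value of $I$ gives
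$$R_{\rm col}=\mathbb E\,\frac{K-I}{I+1}\le\mathbb E(K-I)=K(1-\mu^2).$$

Given $|\tau|=x$ and $|\tau'|=y$, Vandermonde's identity gives
$$\mathbb E\frac1{I+1}=\frac{\sum_{i\ge0}\binom{x+1}{i+1}\binom{K-x}{y-i}}{(x+1)\binom Ky}\le\frac{K+1}{(x+1)(y+1)}.$$
Let $\varphi$ be the piecewise linear interpolation of $1/(x+1)$ at the non-negative integers. It is convex, so
$$\mathbb E\frac1{|\tau|+1}=\varphi(t)\le\mathbb E\,\varphi({\rm Bin}(K,\mu))\le\frac1{(K+1)\mu}.$$
Hence $R_{\rm col}=(K+1)\mathbb E\frac1{I+1}-1\le\mu^{-2}-1$.

The multi-request scheme [1, Theorem 2] delivers both factors by Lemma 1. Its load is at most $2/(a\mu)$.

If $\mu\le1/2$, these bounds and (2) give $R_{\rm u}^\star\le484\Psi^+/\mu$, which implies (3). If $\mu>1/2$, then $R_{\rm col}\le8(1-\mu)$ and $\Psi^+/\mu\ge1$, so (3) holds again. ∎

## Appendix B. Proof of Theorem 2

Fix a scheme with uncoded placement and worst-case load $R$. All $o(1)$ terms are for $s\to\infty$ and are uniform in $q$ and in the scheme.

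### A. A Basic Bound

The first lemma is the acyclic argument of [3], [4], applied with the left factors revealed.

**Lemma 5.** $R\ge\frac{1-\mu}{4\mu}\min\{t,1\}-o(1)$.

*Proof.* Let $n=\min\{K,\lfloor1/\mu\rfloor\}$. Let users $1,\dots,n$ demand $2n$ distinct matrices, and put
$$V_k=(A_1,\dots,A_n,\ Z_1,\dots,Z_k,\ B_1,\dots,B_{k-1}).$$
The pair $(X,V_k)$ determines $Y_k$, and $V_{k+1}$ determines $(V_k,Y_k)$. By the chain rule, $H(X)\ge\sum_{k\le n}H(Y_k|V_k)$.

A uniform $u\times r$ matrix has expected rank at least $\min\{u,r\}-1$. Indeed, its kernel on the smaller side has expected size at most 2, and Jensen's inequality applies. So a column of $B_k$ with $u$ entries outside $Z_1,\dots,Z_k$ contributes at least $\min\{u,r\}-1\ge au-1$ to $H(Y_k|V_k)$.

On average over the choice of the matrices, at least $(1-k\mu)sr$ entries of $B_k$ lie outside these caches. Since $n\mu\le1$,
$$R\ge\sum_{k\le n}(1-k\mu)-o(1)\ge\frac{n(1-\mu)}2-o(1).$$
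Finally, $n\ge\min\{t,1\}/(2\mu)$. ∎

Put $w=\Psi^-/160$. If $w<1$, then $\Psi^-\le160\min\{t,1\}$, and Lemma 5 proves the theorem. Assume from now on that $w\ge1$. In particular, $\ln(e/a)\ge160$.

### B. A Fourier Bound

Let $\tau(\ell,c)$ be the type of the entry in row $\ell$ of the library column $c$. Fix a set $S$ of users. Choose a uniform row $\ell$ and, independently, a uniform subset $T\subseteq S$. Call a pair of columns $(c,c')$ *$S$-separated* if
$$\Pr_{\ell,T}\big[\tau(\ell,c)\cap S\subseteq T,\ \ \tau(\ell,c')\cap S\subseteq S\setminus T\big]\ge8a.\tag{5}$$
Let $\delta(S)$ be the fraction of $S$-separated pairs among the ordered pairs of columns from different matrices.

**Lemma 6.** For every $S$, we have $R\ge|S|\delta(S)/4-o(1)$.

*Proof.* For $k\in S$, let $E_k$ be the set of $(i,j)$ such that column $i$ of $A_k$ and column $j$ of $B_k$ are $S$-separated. By averaging, we can let the users of $S$ demand $2|S|$ distinct matrices such that $\sum_{k\in S}|E_k|\ge|S|\delta(S)r^2$.

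Some value of $X$ has probability at least $q^{-Rr^2}$. Fixing this value in the decoders gives functions $f_k$ with
$$q^{-Rr^2}\le\Pr[Y_k=f_k(Z_k)\ \forall k\in S]=\mathbb E_\Lambda\mathbb E_{\mathbf W}\,\chi\Big(\sum_{k\in S}\langle\Lambda_k,Y_k-f_k(Z_k)\rangle\Big).\tag{6}$$
Here the $\Lambda_k\in\mathbb F_q^{r\times r}$ are independent and uniform.

For $T\subseteq S$, let $I_k(\ell,T)$ be the set of $i$ such that no user of $S\setminus T$ caches $A_k[\ell,i]$. Let $J_k(\ell,T)$ be the set of $j$ such that no user of $T$ caches $B_k[\ell,j]$. Collect the first kind of entries, over all $k$ and $\ell$, in a vector $\alpha$, and the second kind in a vector $\beta$. Fix all other library entries.

Each $Z_k$ with $k\in S$ now depends on at most one of $\alpha,\beta$. So the argument of $\chi$ in (6) is a function of $\alpha$, plus a function of $\beta$, plus a bilinear form in $(\alpha,\beta)$. This form is block diagonal, with blocks $\Lambda_k[I_k(\ell,T),J_k(\ell,T)]$. Lemma 3 applies for every $T$, so we may average its exponent over $T$. With
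$$\rho_k(\Lambda)=\mathbb E_{\ell,T}\,{\rm rank}\,\Lambda[I_k(\ell,T),J_k(\ell,T)],$$
we obtain
$$q^{-Rr^2}\le\prod_{k\in S}\mathbb E_{\Lambda}\,q^{-s\rho_k(\Lambda)/2}.\tag{7}$$

We bound one factor and drop the index $k$. Let $\eta=\lceil1/(8a)\rceil\le1/(4a)$. Call $\Lambda$ *low* if $\rho(\Lambda)\le|E|/(8r\eta)$. If $\Lambda$ is not low, then
$$q^{-s\rho(\Lambda)/2}\le q^{-|E|/(16a\eta)}\le q^{-|E|/4}.$$

It remains to count the low matrices. Draw $\eta$ independent pairs $(\ell,T)$, and consider their rectangles $I(\ell,T)\times J(\ell,T)$. Let $u$ be the size of their union, and let $d_1,\dots,d_\eta$ be the ranks of $\Lambda$ on them. By (5), $\mathbb Eu\ge(1-e^{-1})|E|\ge|E|/2$. If $\Lambda$ is low, then $\mathbb E\,2r\sum_bd_b\le|E|/4$. So every low $\Lambda$ has a choice of the $\eta$ pairs for which
$$u-2r\sum_bd_b\ge|E|/4.\tag{8}$$

Now fix pairs and ranks that satisfy (8). A matrix of rank $d$ with at most $r$ rows and columns is specified by a factorization with at most $2rd$ symbols. So there are at most $q^{2r\sum_bd_b}$ possible restrictions of $\Lambda$ to the union. A uniform $\Lambda$ therefore has these ranks with probability at most $q^{-|E|/4}$. There are at most $(s2^K(r+1))^\eta$ choices of pairs and ranks.

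Hence the $k$-th factor in (7) is at most $\big(1+(s2^K(r+1))^\eta\big)q^{-|E_k|/4}$. Since $K$ and $\eta$ are fixed, taking logarithms gives $Rr^2\ge\sum_k|E_k|/4-O(\log s)$. ∎

### C. Selection of the Users

A uniformly chosen set $S$ may have $\delta(S)=0$. This happens, for example, when the users cache whole rows and $S$ covers all rows. We avoid this by discarding the users who know too much of one random row.

**Lemma 7.** There is a set $S$ with $|S|\delta(S)\ge w/(4\mu)$.

*Proof.* Put $n=w/\mu\ge1$ and $\pi=n/K=w/t\le1/160$. Let $\vartheta_{k,\ell}$ be the fraction of the $Nr$ entries of row $\ell$ that user $k$ caches. Then $\mathbb E_\ell\vartheta_{k,\ell}\le\mu$.

Choose independently a uniform row $\ell_0$, a $\pi$-random set $S_0$, and a uniform pair $(c,c')$ of columns from different matrices. Write $\tau=\tau(\ell_0,c)$ and $\tau'=\tau(\ell_0,c')$, and put
$$S=\{k\in S_0:\vartheta_{k,\ell_0}\le4\mu\},\qquad S_1=S_0\setminus(\tau\cap\tau').$$
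The set $S$ is independent of $(c,c')$. By Markov's inequality, $\mathbb E|S|\ge3n/4$.

Given $(c,c')$, call a row $\ell$ *open* for a set $U$ if
$$U\cap\tau(\ell,c)\cap\tau(\ell,c')=\emptyset\quad\text{and}\quad|U\cap(\tau(\ell,c)\cup\tau(\ell,c'))|\le80w.$$
Let $v(U)$ be the fraction of rows that are open for $U$. Removing users from $U$ cannot decrease $v(U)$. Let $\varepsilon=2^{-80w}/40$, and consider four events.

1. *$S\cap\tau\cap\tau'\ne\emptyset$.* Given $\ell_0$, user $k$ lies in $\tau\cap\tau'$ with probability at most $\frac N{N-1}\vartheta_{k,\ell_0}^2\le2\vartheta_{k,\ell_0}^2$. So this event has probability at most $\pi K\cdot2\cdot4\mu\cdot\mu=8w\mu\le1/20$.

2. *$|S_0\cap(\tau\cup\tau')|>80w$.* The mean is at most $2w$, so the probability is at most $1/40$.

3. *$\pi|\tau|>40w$.* The mean is at most $w$, so the probability is at most $1/40$.

4. *Event 3 fails, $\ell_0$ is open for $S_1$, and $v(S_1)<\varepsilon$.* Condition on $(c,c')$ and apply (1) for each $\ell_0$. The probability is at most
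$$4^{40w}\sum_{U:\,v(U)<\varepsilon}\Pr[S_0=U]\,v(U)\le2^{80w}\varepsilon=1/40.$$

With probability at least $7/8$, none of these events occurs. Then $S\subseteq S_1$ and $\ell_0$ is open for $S_1$, so $v(S)\ge v(S_1)\ge\varepsilon$. For a row that is open for $S$, a uniform $T$ satisfies the event in (5) with probability at least $2^{-80w}$. The probability in (5) is therefore at least
$$2^{-160w}/40\ge(a/e)^{\ln2}/40\ge8a,$$
where we used $160w\le\ln(e/a)$ and $\ln(e/a)\ge160$. So $(c,c')$ is $S$-separated.

Since $S\subseteq S_0$ and $\mathbb E|S_0|^2\le n^2+n\le2n^2$, Cauchy–Schwarz gives
$$\mathbb E\big[|S|\delta(S)\big]\ge\frac{3n}4-\sqrt{2n^2/8}=\frac n4.\qquad∎$$

Lemmas 6 and 7 give $R\ge w/(16\mu)-o(1)=\Psi^-/(2560\mu)-o(1)$. This proves Theorem 2. ∎

## Appendix C. Proof of Theorem 3

### A. Converse

Since $t\ge1$, we have $\Psi^-\ge1$. If $\mu>1/16$, then $\Psi^+\le16\Psi^-$, and Theorem 2 suffices. Assume that $\mu\le1/16$, and now put
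$$w=\tfrac1{100}\min\{1/\mu,\,1/a,\,\ln t\}.$$
Since $\Psi^+\le\Psi^-+100w$, it is enough by Theorem 2 to prove $R\ge w/(2\mu)$. Let the users demand $2K$ distinct matrices, and let $X$ have $D$ coordinates over $\mathbb F_p$. Suppose for contradiction that $D<\nu r^2w/(2\mu)$.

*Differentiating the decoding identity.* The identities $Y_k=\xi_k(X,Z_k)$ remain valid over the algebraic closure $\overline{\mathbb F}_p$. As an algebra, $\mathbb F_q\otimes_{\mathbb F_p}\overline{\mathbb F}_p\cong\overline{\mathbb F}_p^{\,\nu}$. After a linear change of the $\nu$ coordinates of each entry, we thus have
$$Y_k[\sigma,i,j]=\sum_\ell A_k[\sigma,\ell,i]\,B_k[\sigma,\ell,j],\qquad\sigma\in[\nu].$$

Let $u$ be a vector supported on the $A$-coordinates, and let $v$ be supported on the $B$-coordinates. Modulo $\epsilon^2$ and $\epsilon'^2$, write
$$X(\epsilon u+\epsilon'v)=X(0)+\epsilon X'u+\epsilon'X'v+\epsilon\epsilon'X''(u,v).$$
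A user *sees* a vector if it caches a coordinate in the support of that vector. Suppose that $X'u=X'v=0$ and that user $k$ does not see both $u$ and $v$. Comparing the coefficients of $\epsilon\epsilon'$ in the decoding identity gives
$$Y_k(u+v)=\Delta_kX''(u,v),\tag{9}$$
where $\Delta_k$ is the Jacobian of $\xi_k$ with respect to $X$ at $(X(0),0)$.

*Free coordinates.* Fix a linear order on the triples $(k,\sigma,\ell)$. Order the $A$-coordinates by increasing triple and the $B$-coordinates by decreasing triple. In both cases, break ties by increasing column index.

For a set $U$ of users, call an $A$-coordinate *$U$-free* if it is the last non-zero coordinate of some $u\in\ker X'$ that is supported on the $A$-coordinates and seen by no user of $U$. Define $U$-free $B$-coordinates in the same way. We use two facts.

- (a) A $U$-free coordinate is $U'$-free for every $U'\subseteq U$.
- (b) Among the $A$-coordinates cached by no user of $U$, at most $D$ are not $U$-free, because the corresponding columns of $X'$ are linearly independent. There are $K\nu sr$ $A$-coordinates in total, so these form a fraction less than $aw/(2t)$ of them. The same holds for the $B$-coordinates.

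Given a set $S$ and indices $k,j$, let $\tau'$ be the type of column $j$ of $B_k$, and let $T=\{k\}\cup(S\cap\tau')$. Call $(k,\sigma,i,j)$ *good* if $k\in S$ and, for some $\ell$,
$$A_k[\sigma,\ell,i]\text{ is }T\text{-free}\quad\text{and}\quad B_k[\sigma,\ell,j]\text{ is }(S\setminus T)\text{-free}.\tag{10}$$

Let $u,v$ be vectors that witness (10). No user of $S$ sees both, and their supports share only the triple $(k,\sigma,\ell)$. So $(Y_{k'}(u+v))_{k'\in S}$ is non-zero at $(k,\sigma,i,j)$, and it is supported on positions $(k,\sigma,i',j')$ with $i'\le i$ and $j'\le j$. These vectors, one for each good quadruple, are linearly independent. By (9), they lie in a space of dimension at most $D$. Hence every $S$ has at most $D$ good quadruples.

*A random set has too many good quadruples.* Let $S$ be $\pi$-random with $\pi=w/t\le1/2$, and let $(k,\sigma,\ell,i,j)$ be uniform. We show that (10) holds with probability at least $1/2$.

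Split the users into blocks of size at most $b=\lfloor1/(16\mu)\rfloor\ge1/(32\mu)$, using $\lceil K/b\rceil\le64t$ blocks. Let $U$ be the union of $S\cap\tau'$ and the block of $k$, so that $T\subseteq U$. The set $S\cap\tau'$ is independent of $(k,\sigma,\ell,i)$ and has mean size $w$. The type of column $i$ of $A_k$ is a uniform $t$-set independent of $U$. So it meets $U$ with probability at most $\mu(b+w)\le\frac1{16}+\frac1{100}$.

Next, fix $S\cap\tau'$ and apply (b) once for each block. The probability that the $A$-coordinate is uncached in $U$ but not $U$-free is at most $64t\cdot aw/(2t)\le0.32$. By (a), the first condition in (10) fails with probability less than $0.4$.

The $B$-coordinate is never cached in $S\setminus T=S\setminus(\tau'\cup\{k\})$. By (1) and (b), the second condition fails with probability at most
$$4^{\pi(t+1)}\frac{aw}{2t}\le4^{2w}\frac{aw}{2t}\le\frac{aw}2\le\frac1{200}.$$

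Condition (10) does not depend on whether $k\in S$. The expected number of good quadruples is therefore at least $\pi K\nu r^2/2=\nu r^2w/(2\mu)>D$, a contradiction.

### B. Achievability

For integer $t$, the three schemes behind (3) can all be run on the column-partition placement with parameter $t$. Their encoders and decoders use only additions, multiplications and $\mathbb F_p$-linear maps, and their correctness follows from the ring axioms. So they are algebraic, and (3) gives the matching upper bound. ∎
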